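# Minimax rates for nonrandom missing data with a continuous instrumental variable of unknown relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ theory for the semiparametric exponential tilting model assumes that a nonresponse instrument identifies the tilting parameter. Ganguli & Todem (2021) gave such a theory for scanning over dichotomizations of a continuous instrument, and suggested measuring the instrument's effect on the outcome by an averaged contrast $r$. We determine what can be achieved uniformly when identification is not assumed. Our setting has a bounded tilt, a bounded baseline function, and a scalar auxiliary variable with Lipschitz conditional moments; $r$ is adjusted for that variable. For bounded outcomes, the minimax Lebesgue measure of a confidence set for $r$ is
$$\exp\big[-\{1+o(1)\}(\log n\,\log\log n)^{1/2}\big].$$
Thus confidence sets for $r$ shrink without any relevance condition, but at no polynomial rate. If $|r|\ge\rho\ge n^{-1/2}$, the minimax measure for the outcome mean is of order $(n\rho^2)^{-a}$, where $a\sim\log\log(1/\rho)/\{2\log(1/\rho)\}$ as $\rho\to0$. Both lower bounds persist when every dichotomization identifies the tilt with a nonzero Jacobian. We also find the sharp constant in the exponent for $r$ under exponential-type tail bounds, and show that a monotonicity condition restores the usual rates for bounded outcomes.

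## 1 Introduction

When the chance of observing an outcome depends on its value, the observed data need not determine even its mean. A common remedy is a nonresponse instrument, a variable that is related to the outcome but has no further influence on response (Wang *et al.*, 2014; Shao & Wang, 2016). Its relevance is hard to assess, because relevance concerns the variable that is missing.

Write $y$ for the outcome, $\delta$ for the indicator that it is observed, $z$ for the instrument and $u$ for an auxiliary variable. The tilting model of Kim & Yu (2011), with $z$ excluded from the propensity, is
$$\mathrm{pr}(\delta=1\mid y,u,z)=\pi(y,u)=[1+\exp\{g(u)+\gamma y\}]^{-1},\tag{1}$$
where $g$ and $\gamma$ are unknown. Shao & Wang (2016) estimate $\gamma$ from a discrete instrument after profiling $g$. For a continuous instrument, Ganguli & Todem (2021) solve the profiled equation for each dichotomization $I(z\le\xi)$ and integrate the resulting estimators over $\xi$. Their root-$n$ theory concerns a fixed law at which each equation has a unique root and a nonzero derivative there.

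They also propose to assess the instrument by averaging $E(y\mid z\le\xi)-E(y\mid z>\xi)$ over a range of thresholds, with weights $p_\xi(1-p_\xi)$, where $p_\xi=\mathrm{pr}(z\le\xi)$. The weighted contrast equals $\mathrm{cov}\{y,I(z\le\xi)\}$. Up to a factor determined by the law of $z$, their measure is therefore the covariance of $y$ with a bounded monotone function of $z$. We fix a nonconstant monotone $h:\mathbb R\to[0,1]$ and study
$$r=E[\mathrm{cov}\{y,h(z)\mid u\}],\qquad \mu=E(y).$$
When $z$ is independent of $u$, $r$ is the unadjusted covariance. In general it is the numerator of the coefficient of $h(z)$ in a partially linear regression.

The proposal has a circular feature: the estimator of $r$ uses an estimator of $\gamma$, which presumes a relevant instrument. This raises two questions. Can $r$ be learned without assuming relevance? And does a lower bound on $|r|$ make the root-$n$ theory for $\mu$ uniform?

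Earlier work does not settle either question. Confidence sets cannot shrink uniformly for a parameter that ranges over a continuum of observationally equivalent values (Gleser & Hwang, 1987; Dufour, 1997; see also Kaji, 2021). This applies to $\mu$, but $r$ is zero when the instrument is irrelevant. Bücker (2026), who credits Nakano and Hoshino for the viewpoint, studies weak nonresponse instruments whose moment function is a fixed function times a vanishing scalar. In models with such a product structure, the strength parameter typically remains root-$n$ estimable (Andrews & Cheng, 2012). Slower polynomial rates are known near singular points of parametric models (Rotnitzky *et al.*, 2000; Heinrich & Kahn, 2018; Yang & Wu, 2026). In model (1) the shape of the moment function is unknown, and its root can have any multiplicity.

Under the boundedness, tail and smoothness conditions in the Appendix, we show that the answer to the first question is yes, in the sense of possibly disconnected confidence sets. Their best possible size decreases more slowly than every power of $n$, and we find the leading constant in its exponent. The answer to the second question is no: the best exponent for $\mu$ tends to zero with the lower bound on $|r|$. Our lower bounds apply to all procedures, so no choice of thresholds, weights or moments avoids them. Proofs are in the Supplementary Material.

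## 2 The inversion method

We observe $n$ independent copies of $(u,z,\delta,\delta y)$, with $u\in[0,1]$ and $\gamma\in\Gamma=[-B,B]$. A trial value of $\gamma$ is denoted by $t$, and primes denote derivatives in $t$. Suppressing the argument $u$, put
$$q=E(1-\delta\mid u),\qquad a=E\{(1-\delta)h(z)\mid u\},$$
$$A(t)=E(\delta e^{ty}\mid u),\qquad H(t)=E\{\delta h(z)e^{ty}\mid u\}.$$
Model (1) implies, for integrable $f$, that
$$E\{(1-\delta)f(y,z)\mid u\}=e^{g(u)}E\{\delta e^{\gamma y}f(y,z)\mid u\}.\tag{2}$$

Taking $f=1$ leads to the profiled propensity $\pi_t=\{1+qe^{ty}/A(t)\}^{-1}$. The population scan function at threshold $\xi$ is
$$m_\xi(t)=E\{I(z\le\xi)(\delta/\pi_t-1)\mid u\}.$$
We pool these functions with the weights that define $r$, which amounts to replacing the indicator by $h(z)$. The result is $G(t)/A(t)$, where
$$G(t)=qH(t)-aA(t).$$
With $\bar h=E\{h(z)\mid u\}=a+H(0)$, the profiled targets are
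$$\mu(t)=E\Big\{A'(0)+\frac{qA'(t)}{A(t)}\Big\},\qquad r(t)=E\Big[H'(0)-\bar hA'(0)+\frac{q\{H'(t)-\bar hA'(t)\}}{A(t)}\Big].\tag{3}$$
By (2), $G(\gamma)=0$ for every $u$, $\mu(\gamma)=\mu$ and $r(\gamma)=r$. To measure the size of $G$, we also scan over $u$:
$$F(v,t)=E\{I(u\le v)G(t)\},\qquad \|G(t)\|=\int_0^2|F(v,t)|\,dv.$$
The range $1\le v\le2$ contributes $|E\{G(t)\}|$. We use the same norm for other functions of $u$.

These quantities can be estimated by stratification. Let $V(t)$ be the vector consisting of $(1-\delta)h(z)$, $\delta h(z)^ly^j$ and $\delta h(z)^ly^je^{ty}$ for $l,j\in\{0,1\}$, and let $\nu(u,t)=E\{V(t)\mid u\}$. The function $G(t)$ and the two integrands in (3) are rational functions of $\nu$. Under our conditions, $\nu$ stays in a known compact set on which $A(t)$ is bounded away from zero. After multiplication by a smooth cutoff, each of the three can be written as $T(\nu)$ with $T$ smooth and compactly supported.

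Sort the sample by $u$, breaking ties by index, and divide it into $\lfloor n^{1/2}\rfloor$ consecutive blocks whose sizes differ by at most one. Let $\bar V_i(t)$ be the average of $V(t)$ over the block containing unit $i$. The averages
$$n^{-1}\sum_{i=1}^nI(u_i\le v)\,T\{\bar V_i(t)\}\tag{4}$$
define $\hat F(v,t)$ and, with $v=1$, $\hat\mu(t)$ and $\hat r(t)$.

Fix $\alpha\in(0,1)$ and put $\epsilon=C_1/(\alpha n^{1/2})$, where $C_1$ is the constant in Lemma 1 below. Inverting the moment condition, as in Anderson & Rubin (1949) and Stock & Wright (2000), gives
$$\hat C_\gamma=\Big\{t\in\Gamma:\int_0^2|\hat F(v,t)|\,dv\le\epsilon\Big\},\qquad \hat C_r=\bigcup_{t\in\hat C_\gamma}[\hat r(t)-\epsilon,\hat r(t)+\epsilon].$$
The set $\hat C_\mu$ is defined in the same way from $\hat\mu(t)$.

## 3 Theory

Let $\mathcal P$ be the class of laws satisfying Conditions 1–3 in the Appendix. These conditions impose neither relevance nor identification. They include the tail bound $E\{\delta\exp(b|y|^p)\mid u\}\le K$, where $1\le p\le\infty$ and $p=\infty$ means $|y|\le1$. Write $\kappa=1-1/p$.

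Let $\mathcal P^*\subset\mathcal P$ consist of the laws with the following further properties:

- $u$ is uniform and independent of $(y,z,\delta)$, $z$ is standard normal, and $y$ has a density;
- $\gamma$ is interior to $\Gamma$ and, for every $\xi\in\mathbb R$, $m_\xi$ is strictly monotone on $\Gamma$ with $m_\xi'(\gamma)\ne0$.

Every law in $\mathcal P^*$ meets the uniqueness and rank requirements of Ganguli & Todem (2021) at every threshold.

For a parameter $\theta$ and a class $\mathcal Q$, the minimax size $\mathcal L_n(\theta,\mathcal Q)$ is the infimum of the numbers $\ell$ for which some confidence set $\hat C$ satisfies
$$\inf_{P\in\mathcal Q}P\{\theta(P)\in\hat C,\ |\hat C|\le\ell\}\ge1-\alpha.$$
Here $|\cdot|$ is Lebesgue measure. An estimator with error at most $\ell/2$ yields a set of size $\ell$, so lower bounds on $\mathcal L_n$ also apply to point estimation. Throughout, $c$ and $C$ are positive constants that depend only on $(p,b,B,K,h,\alpha)$.

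**Theorem 1.** *Let $\mathcal P^*\subset\mathcal Q\subset\mathcal P$. As $n\to\infty$,*
$$\mathcal L_n(r,\mathcal Q)=\exp[-\{1+o(1)\}\Lambda_n],\qquad 
\Lambda_n^2=\begin{cases}\kappa\,\log n\,\log\log n,&1<p\le\infty,\\[2pt] 2\log\cot\{\pi B/(4b)\}\,\log n,&p=1.\end{cases}$$
*The set $\hat C_r$ attains this rate.*

The upper bound comes from a trade-off. If the data leave a large set of plausible tilts, then $\|G(t)\|$ is small on a large set. Because $G$ is a Laplace transform, it is then small throughout $\Gamma$, and this forces $r(t)$ to be nearly constant.

The moment condition of Ganguli & Todem (2021) involves $\exp(4\gamma y)$. Imposed conditionally on $u$ and uniformly over $\Gamma$, it implies our tail bound with $p=1$ and $b=4B$. For these values $\Lambda_n\approx1.80(\log n)^{1/2}$.

The next result shows how much a known lower bound on $|r|$ is worth.

**Theorem 2.** *Let $\mathcal P^*\subset\mathcal Q\subset\mathcal P$ and $\mathcal Q_\rho=\{P\in\mathcal Q:|r|\ge\rho\}$. There are $\rho_0>0$ and integers $k_-(\rho)$, $k_+(\rho)$ such that, for $0<\rho\le\rho_0$, $n\ge\rho^{-2}$ and $\theta\in\{\mu,\gamma\}$,*
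$$c\,(n\rho^2)^{-1/\{2k_-(\rho)\}}\le\mathcal L_n(\theta,\mathcal Q_\rho)\le C\,(n\rho^2)^{-1/\{2k_+(\rho)\}}.$$
*As $\rho\to0$,*
$$k_\pm(\rho)\sim\frac{\log(1/\rho)}{\kappa\log\log(1/\rho)}\quad(p>1),\qquad k_\pm(\rho)\asymp\log(1/\rho)\quad(p=1).$$
*The sets $\hat C_\mu$ and $\hat C_\gamma$, which do not use $\rho$, satisfy the upper bound.*

The familiar requirement $n\rho^2\to\infty$ is therefore insufficient. Suppose $\rho_n\to0$ and $n\rho_n^2\ge1$. For $p>1$, confidence sets for $\mu$ can shrink uniformly if and only if
$$\frac{\log(n\rho_n^2)}{\log n/\log\log n}\to\infty.$$
For $p=1$, they can do so if and only if $\rho_n=n^{-o(1)}$. In that case even $|r|\ge n^{-1/100}$ does not permit uniformly consistent estimation of the mean.

Without identification, the confidence sets may be disconnected. A monotone estimating function gives the same rates for intervals and point estimators.

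**Theorem 3.** *Let $\mathcal P^{\rm m}\subset\mathcal P$ consist of the laws for which $G(t)/A(t)$ is monotone on $\Gamma$, in the same direction for all $u$. Theorems 1 and 2 hold with $\mathcal Q=\mathcal P^{\rm m}$, and their upper bounds hold with diameter in place of Lebesgue measure. They therefore also give the minimax rates of point estimation over this class.*

A stronger order restriction removes the slow rates. It is related to the likelihood ratio ordering used for identification by Beppu & Morikawa (2024).

**Theorem 4.** *Let $p=\infty$ and $P\in\mathcal P$. Suppose that $E\{h(z)\mid y,u\}$ is monotone in $y$, in the same direction for all $u$. With probability at least $1-\alpha$, all three sets cover their targets, $\hat C_r$ has diameter at most $Cn^{-1/2}$, and $\hat C_\mu$ and $\hat C_\gamma$ have diameter at most $C(nr^2)^{-1/2}$.*

## 4 A least favourable example

All our lower bounds use the following design. Let $\varphi$ be the standard normal density and $\beta=(h-\int h\varphi)/4$. Given a density $f_0$ and a function $\phi$ with $|\phi|\le1$, put
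$$M(t)=\int e^{ty}f_0(y)\,dy,\qquad f_t(y)=\frac{e^{ty}f_0(y)}{M(t)},\qquad\Phi(t)=\int\phi f_t.$$
Under $P_\gamma$, let $u$ be uniform and independent of the other variables, and let $\mathrm{pr}(\delta=1)=1/2$. The outcome has density $f_0$ among respondents and $f_\gamma$ among nonrespondents. Given $(y,\delta)$, the instrument has density
$$\varphi(z)\Big[1+\beta(z)\Big\{\phi(y)-\frac{\Phi(0)+\Phi(\gamma)}2\Big\}\Big].\tag{5}$$
Then $z$ is standard normal and (1) holds with $g=-\log M(\gamma)$. The observed law depends on $\gamma$ only through $\Phi(\gamma)$.

To make $\Phi$ flat, fix an odd $k\ge3$ and put $t_0=B/2$. Fix $s\in(0,1/2]$ with $4Bs+b(2s)^p\le1/10$, omitting the second term if $p=\infty$, and let $d=sk^{-\kappa}$. Take independent variables: $w$ uniform on $[-s,s]$, $\chi$ Bernoulli with mean $e^{-k}$, and symmetric signs $\varepsilon_1,\dots,\varepsilon_k$. Set
$$y^*=w+\chi d\sum_{j=1}^k\varepsilon_j,\qquad\phi(y)=E\Big(\chi\prod_{j=1}^k\varepsilon_j\,\Big|\,y^*=y\Big).$$
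Let $f_0$ be proportional to $e^{-t_0y}$ times the density of $y^*$. Independence gives
$$\Phi(t)=\frac{\sinh^k\{d(t-t_0)\}}{e^k-1+\cosh^k\{d(t-t_0)\}}.\tag{6}$$

This function is strictly increasing but has a zero of order $k$ at $t_0$. Tilts within about $n^{-1/(2k)}$ of $t_0$ are thus indistinguishable. Across them, $r$ changes with slope at least of order $|\Phi(0)|=k^{-\kappa k}e^{O(k)}$. For $p>1$, maximizing the product of these two quantities over $k$ gives the rate in Theorem 1. The sharp constant for $p=1$ requires a second choice of $(f_0,\phi)$, given in the proof.

## 5 Discussion

Our results do not contradict root-$n$ convergence of the scanning estimator at a fixed law. They show that it cannot be made uniform by assuming identification at every threshold, even together with a small fixed lower bound on $|r|$. Theorem 4 gives a condition under which $r$ does govern the precision of the analysis in the usual way.

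The adjustment of $r$ for $u$ matters. If $z$ is related to $u$ but independent of $(y,\delta)$ given $u$, then $G$ vanishes identically, while the unadjusted covariance generally varies with $\gamma$.

The upper bounds are proved for a scalar tilt and a scalar auxiliary variable. For fixed $\rho$, Theorem 2 brackets the exponent without determining it exactly. The critical value $\epsilon$ is conservative and depends on the constants of the class, and we have not studied finite-sample calibration.

## Appendix

*Regularity conditions*

Fix $B>0$, $b>0$, $K\ge2$ and $1\le p\le\infty$, with $b>2B$ if $p=1$. The law of $u$ on $[0,1]$ is arbitrary. The conditions hold at every $u\in[0,1]$ for one version of the conditional law.

**Condition 1.** Model (1) holds with $|\gamma|\le B$ and $|g(u)|\le K$.

**Condition 2.** If $p<\infty$, then $E\{\delta\exp(b|y|^p)\mid u\}\le K$. If $p=\infty$, then $|y|\le1$.

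**Condition 3.** The functions $a$, $A^{(j)}(t)$ and $H^{(j)}(t)$, for $j\in\{0,1,2\}$ and $t\in\Gamma$, are $K$-Lipschitz in $u$.

## References

Anderson, T. W. & Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Andrews, D. W. K. & Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Beppu, K. & Morikawa, K. (2024). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. *Statist. Theory Relat. Fields* 8, 40–50.

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Carbery, A., Christ, M. & Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 981–1015.

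Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Ganguli, A. & Todem, D. (2021). Nonparametric scanning for nonrandom missing data with continuous instrumental variables. arXiv preprint.

Gleser, L. J. & Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* 15, 1351–1362.

Heinrich, P. & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.

Kaji, T. (2021). Theory of weak identification in semiparametric models. *Econometrica* 89, 733–763.

Kim, J. K. & Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *J. Am. Statist. Assoc.* 106, 157–165.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113, 221–253.

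Pratt, J. W. (1961). Length of confidence intervals. *J. Am. Statist. Assoc.* 56, 549–567.

Rotnitzky, A., Cox, D. R., Bottai, M. & Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

Shao, J. & Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

Stock, J. H. & Wright, J. H. (2000). GMM with weak identification. *Econometrica* 68, 1055–1096.

Wang, S., Shao, J. & Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statist. Sinica* 24, 1097–1116.

Yang, K. & Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

# Supplementary Material

## Proofs of the technical results

Three standard ideas are used below. Interpolation is the usual route to sublevel set estimates (e.g., Carbery *et al.*, 1999). The examples are a form of moment matching (e.g., Lepski *et al.*, 1999). Integrating coverage probabilities to bound size goes back to Pratt (1961).

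Condition 2 gives $E\{\delta(1+y^4)e^{2B|y|}\mid u\}\le C$. Hence $A$, $H$ and their first two derivatives are bounded, and (2) gives $E(|y|\mid u)\le C$. With conditional probability at least $1/2$, therefore, $|y|$ is at most a constant and $\pi(y,u)$ is bounded away from zero and one. Consequently $q\ge c$ and $A(t)\ge c$ on $\Gamma$.

**Lemma 1.** *There is a constant $C_1$ such that $E(Z)\le C_1n^{-1/2}$ throughout $\mathcal P$, where*
$$Z=\int_0^2\sup_{t\in\Gamma}|\hat F(v,t)-F(v,t)|\,dv+\sup_{t\in\Gamma}|\hat\mu(t)-\mu(t)|+\sup_{t\in\Gamma}|\hat r(t)-r(t)|.$$

*Proof.* It suffices to bound the expected supremum over $t$ of the error of (4), uniformly in $v$. We use the elementary inequality
$$\sup_\Gamma|X|^2\le C\int_\Gamma(|X|^2+|X'|^2)\,dt\tag{7}$$
and the bound $E\{|V(t)|^2+|V'(t)|^2\mid u\}\le C$.

Condition on $u_1,\dots,u_n$. Write $\nu_i=\nu(u_i,\cdot)$, and let $\bar\nu_i$ be its average over the block of $i$. Block sizes lie between $n^{1/2}/2$ and $3n^{1/2}$. Taylor's theorem gives
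$$T(\bar V_i)-T(\bar\nu_i)=\nabla T(\bar\nu_i)^{\rm T}(\bar V_i-\bar\nu_i)+O(|\bar V_i-\bar\nu_i|^2).$$
By (7), the remainder has expected supremum at most $Cn^{-1/2}$. The linear terms contribute
$$n^{-1}\sum_i e_i\,\nabla T(\bar\nu_i)^{\rm T}(V_i-\nu_i),$$
where $e_i\in[0,1]$ is the fraction of the block of $i$ with $u\le v$. The summands are conditionally independent and centred, and they and their derivatives have bounded second moments. By (7), the expected supremum is again at most $Cn^{-1/2}$.

Let $\Delta_i$ be the range of $u$ within the block of $i$. Condition 3 gives $|T(\bar\nu_i)-T(\nu_i)|\le C\Delta_i$. The block ranges sum to at most one, so $n^{-1}\sum_i\Delta_i\le3n^{-1/2}$. Finally, $n^{-1}\sum_iI(u_i\le v)T(\nu_i)$ is an average of independent, identically distributed terms with the required mean. A last application of (7) bounds its error. ∎

Below, $J$ is one of $\Gamma$, $[-B,0]$ and $[0,B]$, and
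$$D_J=\max_{0\le j\le2}\sup_{t\in J}\|G^{(j)}(t)\|\le C.$$

**Lemma 2.** *For $t\in J$, $|r(t)|+|r'(t)|\le CD_J$ and $|\mu'(t)|\le C$.*

*Proof.* The bound on $\mu'$ follows from (3). Since $A(0)=1-q$, we have $G(0)=q\bar h-a$. Therefore $q\{H'(t)-\bar hA'(t)\}=G'(t)-G(0)A'(t)$, and
$$r(t)=E\Big\{\frac{G'(0)-G(0)A'(0)}q+\frac{G'(t)-G(0)A'(t)}{A(t)}\Big\}.$$
Thus $r(t)$ and $r'(t)$ are sums of at most four terms $E\{W(u)G^{(j)}(t^*)\}$, with $j\le2$ and $t^*\in\{0,t\}\subset J$. By Condition 3, each weight $W$ is bounded by $C$ and is $C$-Lipschitz. The identity $W(u)=W(1)-\int_0^1I(u\le v)\,dW(v)$ bounds each term by $C\|G^{(j)}(t^*)\|$. ∎

For $p=1$ we use the map $\zeta(t)=\tan\{\pi t/(4b)\}$, which takes the strip $|\mathrm{Re}\,t|<b$ conformally onto the unit disc. For $t^*\in\Gamma$, the Blaschke factor is
$$\mathcal B(t;t^*)=\frac{\zeta(t)-\zeta(t^*)}{1-\zeta(t)\zeta(t^*)}=\frac{\sin\{\pi(t-t^*)/(4b)\}}{\cos\{\pi(t+t^*)/(4b)\}}.$$
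Put $\vartheta_J=\max_{t,t^*\in J}|\mathcal B(t;t^*)|<1$. For either half of $\Gamma$, $\vartheta_J=\tan\{\pi B/(4b)\}$.

**Lemma 3.** *Let $k\ge3$ and $0<\tau\le2B+1$. Suppose that $\|G(t_i)\|\le\eta$ at points $t_1<\dots<t_k$ of $J$ whose gaps are at least $\tau/(2k)$. Then*
$$D_J\le\eta(C/\tau)^k+R_k,\qquad R_k=\begin{cases}(Ck^{-\kappa})^k,&p>1,\\ Ck^2\vartheta_J^k,&p=1.\end{cases}$$

*Proof.* Fix $v$ and write $F(t)=F(v,t)$. The denominators in Lagrange's formula satisfy
$$\prod_{l\ne i}|t_i-t_l|\ge\Big(\frac\tau{2k}\Big)^{k-1}(i-1)!\,(k-i)!\ge\Big(\frac\tau{4k}\Big)^{k-1}(k-1)!\ge(c\tau)^k.\tag{8}$$
Put $\eta_v=(C/\tau)^k\sum_i|F(t_i)|$, with $C$ sufficiently large.

Suppose $p>1$, and let $Q$ be the polynomial of degree less than $k$ that interpolates $F$ at the $t_i$. By (8), $|Q^{(j)}|\le\eta_v$ on $J$ for $j\le2$. By Rolle's theorem, $(F-Q)^{(j)}$ has $k-j$ distinct zeros in $J$. The interpolation remainder formula then gives
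$$\sup_J|(F-Q)^{(j)}|\le\frac{(2B)^{k-j}}{(k-j)!}\sup_J|F^{(k)}|.$$
Since $|qh-a|\le1$, we have $|F^{(k)}|\le E(\delta|y|^ke^{B|y|})\le(Ck^{1/p})^k$. For finite $p$, the last step uses $|y|^k\le(Ck)^{k/p}\exp(b|y|^p/2)$ and $e^{B|y|}\le C\exp(b|y|^p/2)$. Hence $|F^{(j)}|\le\eta_v+(Ck^{-\kappa})^k$ on $J$.

Suppose $p=1$. Then $F$ is analytic and bounded by $K$ in the strip. Let $Q$ be the interpolating polynomial in the variable $\zeta$, of degree less than $k$. As $\zeta'\ge\pi/(4b)$ on $\Gamma$, (8) also holds for the nodes $\zeta(t_i)$. Thus $|Q|\le\eta_v$ throughout the strip. The maximum principle gives
$$F(t)-Q(t)=F_1(t)\prod_{i=1}^k\mathcal B(t;t_i),$$
with $F_1$ analytic and $|F_1|\le K+\eta_v$. On $J$, Cauchy's estimates bound the first two derivatives of $Q$, of $F_1$ and of each factor by a constant times its supremum over the strip. Differentiating twice leaves at least $k-2$ factors undifferentiated. Hence, for $j\le2$,
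$$\sup_J|F^{(j)}|\le C\eta_v+Ck^2\vartheta_J^k(K+\eta_v)\le C\eta_v+Ck^2\vartheta_J^k.$$

In both cases, integrate over $v$ and use $\int_0^2\eta_v\,dv\le k\eta(C/\tau)^k$. ∎

### Upper bounds in Theorems 1 and 2

By Lemma 1, the event $Z\le\epsilon$ has probability at least $1-\alpha$. On this event all three sets cover their targets. Moreover, $\hat C_\gamma$, $\hat C_\mu$ and $\hat C_r$ lie respectively in the deterministic sets
$$S=\{t\in\Gamma:\|G(t)\|\le2\epsilon\},\qquad S_\mu=\mu(S)+[-2\epsilon,2\epsilon],\qquad S_r=r(S)+[-2\epsilon,2\epsilon].$$
We bound their measures using only that $\|G(t)\|\le Cn^{-1/2}$ on $S$.

Suppose $S$ meets $J$. Let $N$ be the largest number of points of $S\cap J$ with mutual distances at least $n^{-1/4}$, and put $\tau=Nn^{-1/4}\le2B+1$. Every point of $S\cap J$ is within $n^{-1/4}$ of one of these points. By Lemma 2, the parts of $S$ and $S_\mu$ arising from $J$ have measure at most $C\tau$. The corresponding part of $S_r$ has measure at most
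$$N(CD_Jn^{-1/4}+4\epsilon)\le C\tau D_J+Cn^{-1/4}.\tag{9}$$
For $3\le k\le N$, retaining every $\lfloor N/k\rfloor$th point gives $k$ points with gaps at least $\tau/(2k)$. Lemma 3 yields
$$D_J\le n^{-1/2}(C_2/\tau)^k+R_k\qquad(3\le k\le N),\tag{10}$$
where we may take $C_2\ge e(2B+1)$.

*Theorem 1.* Take $J$ to be each half of $\Gamma$ in turn. Write $L=(\log n)/2$, $\Lambda=\Lambda_n$ and $\lambda=\log(C_2/\tau)\ge1$. If $\lambda\ge\Lambda$, then $\tau D_J\le Ce^{-\Lambda}$.

Otherwise choose $k=\lfloor(L-\Lambda)/\lambda\rfloor$. Uniformly over $1\le\lambda<\Lambda$, we have $k\sim L/\lambda$ and $k\ge L^{1/2-o(1)}$. For large $n$, also $k\le L\le e^{-\Lambda}n^{1/4}\le N$. The first term in (10) is at most $e^{-\Lambda}$.

For the second term, $\log(1/R_k)$ is asymptotic to $\kappa k\log k$ if $p>1$, and to $k\log\cot\{\pi B/(4b)\}$ if $p=1$. In either case it is at least $\{1-o(1)\}\Lambda^2/(4\lambda)$. Since $\lambda+\Lambda^2/(4\lambda)\ge\Lambda$,
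$$\tau D_J\le Ce^{-\Lambda}+C\exp\Big[-\lambda-\{1-o(1)\}\frac{\Lambda^2}{4\lambda}\Big]\le\exp[-\{1-o(1)\}\Lambda],$$
uniformly over $\mathcal P$. Together with (9), this proves the bound.

*Theorem 2.* Take $J=\Gamma$. If $|r|\ge\rho$, Lemma 2 gives $D_\Gamma\ge c\rho$. Let $k=k_+(\rho)$ be the least integer $k\ge3$ with $R_k\le c\rho/2$. The form of $R_k$ gives the stated behaviour of $k_+$.

If $k\le N$, then (10) implies $\tau\le C(n\rho^2)^{-1/(2k)}$. If $k>N$, then
$$\tau<k\rho^{1/2}(n\rho^2)^{-1/4}\le C(n\rho^2)^{-1/(2k)},$$
because $k\rho^{1/2}\le C$ and $n\rho^2\ge1$. Since $|S|$ and $|S_\mu|$ are at most $C\tau$, the bound follows. ∎

### Lower bounds in Theorems 1 and 2

We use the design and the constant $s$ of Section 4.

**Lemma 4.** *Let $0<t_0<t_0+\tau<B$, and suppose that*

1. *$\int\exp(b|y|^p)f_0\le2$, or $f_0$ is supported in $[-1,1]$ if $p=\infty$;*
2. *$1/2\le M\le2$ on $\Gamma$, and $f_0\ge1/(8s)$ on $[-s,s]$;*
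3. *$\Phi(t_0)=\Phi'(t_0)=0$, and $\Phi'>0$ elsewhere on $\Gamma$;*
4. *$n^{1/2}\Phi(t_0+\tau)\le1-\alpha$.*

*Then $\mathcal F=\{P_\gamma:t_0<\gamma\le t_0+\tau\}$ is contained in $\mathcal P^*\cap\mathcal P^{\rm m}$, and $r\ge ct_0|\Phi(0)|$ on $\mathcal F$. Moreover,*
$$\mathcal L_n(\gamma,\mathcal F)\ge c\tau,\qquad\mathcal L_n(\mu,\mathcal F)\ge c\tau,\qquad\mathcal L_n(r,\mathcal F)\ge c\tau|\Phi(0)|.$$

*Proof.* Conditions 1–3 follow from the first two assumptions and the independence of $u$. By (5),
$$m_\xi(t)=\tfrac12\{\Phi(t)-\Phi(\gamma)\}\int_{-\infty}^\xi\beta\varphi,\qquad\frac{G(t)}{A(t)}=\tfrac12\omega\{\Phi(t)-\Phi(\gamma)\},$$
where $\omega=\int h\beta\varphi>0$. The integral up to $\xi$ is never zero, because $\beta$ is monotone, nonconstant and centred. This proves the inclusion.

Let $\bar y(t)=\int yf_t$. Its derivative is the variance under $f_t$, which is at least $c$ because $f_t\ge c$ on $[-s,s]$. Similarly, $\Phi'(t)$ is the covariance of $y$ and $\phi(y)$ under $f_t$. Under $P_\gamma$, we have $\mu=\{\bar y(0)+\bar y(\gamma)\}/2$ and $r=\omega\,\mathrm{cov}\{y,\phi(y)\}$. Decomposing this covariance by response status gives
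$$r(P_\gamma)=\frac\omega2\{\Phi'(0)+\Phi'(\gamma)\}+\frac\omega4\{\Phi(\gamma)-\Phi(0)\}\{\bar y(\gamma)-\bar y(0)\}.$$
As $\Phi(0)<0$, the third assumption implies $r(P_\gamma)\ge ct_0|\Phi(0)|$ and
$$r(P_{t_0+\tau})-r(P_{t_0})\ge\frac\omega4|\Phi(0)|\{\bar y(t_0+\tau)-\bar y(t_0)\}\ge c\tau|\Phi(0)|.$$
By continuity, the values of $\gamma$, $\mu$ and $r$ on $\mathcal F$ contain intervals of lengths $\tau$, $c\tau$ and $c\tau|\Phi(0)|$.

The observed laws under $P_\gamma$ and $P_{t_0}$ differ only in the conditional density of $z$ given $(\delta,\delta y)$. These densities are at least $\varphi/2$ and differ by $\pm\varphi\beta\Phi(\gamma)/2$. The chi-squared divergence for one observation is therefore at most $\Phi(\gamma)^2/32$. By Pinsker's inequality, the total variation distance for the sample is at most $n^{1/2}\Phi(\gamma)/8\le(1-\alpha)/2$.

Now suppose that $\hat C$ achieves size $\ell$ on $\mathcal F$ for a parameter whose values contain an interval $U$. For each $x\in U$,
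$$P_{t_0}(x\in\hat C,\ |\hat C|\le\ell)\ge(1-\alpha)/2.$$
Integration over $x$ gives $\ell\ge(1-\alpha)|U|/2$. ∎

*Verification of the example in Section 4.* If $\chi=0$, then $|y^*|\le s$; otherwise $|y^*|\le2sk^{1/p}$. The choice of $s$ gives
$$E\exp(2B|y^*|+b|y^*|^p)\le e^{1/10}+e^{-9k/10}<2.$$
For $p=\infty$, omit the term in $b$ and note that $|y^*|\le1$. By symmetry, $1\le E\exp\{(t-t_0)y^*\}\le2$ on $\Gamma$. The density of $y^*$ is at least $(1-e^{-3})/(2s)$ on $[-s,s]$. These facts give the first two assumptions of Lemma 4.

Put $x=d(t-t_0)$, so that $|x|\le1$. Expression (6) is odd in $x$ and equals
$$\tanh^k x\cdot\frac{\cosh^kx}{e^k-1+\cosh^kx}.$$
For $x>0$, both factors are positive with positive derivatives. This gives the third assumption.

The denominator in (6) lies between $e^k$ and $2e^k$, and $|x|\le|\sinh x|\le2|x|$. Hence
$$\tfrac12(|x|/e)^k\le|\Phi(t)|\le|x|^k.$$
The fourth assumption therefore holds for
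$$\tau=\min(B/4,1-\alpha)\,\min\{1,k^\kappa n^{-1/(2k)}\}.$$
Put $\rho_k=(c_1k^{-\kappa})^k$, with $c_1\in(0,1)$ a sufficiently small constant. Lemma 4 shows that $r\ge\rho_k$ on $\mathcal F$, and that
$$\min\{\mathcal L_n(\gamma,\mathcal F),\mathcal L_n(\mu,\mathcal F)\}\ge c\min\{1,k^\kappa n^{-1/(2k)}\},\qquad\mathcal L_n(r,\mathcal F)\ge c\rho_kn^{-1/(2k)}.\tag{11}$$

*Theorem 2.* For $\rho\le\rho_3$, let $k=k_-(\rho)$ be the largest odd integer with $\rho_k\ge\rho$. It has the stated behaviour as $\rho\to0$, and $\mathcal F\subset\mathcal Q_\rho$. Since $\rho>\rho_{k+2}$, we have $\rho^{-1/k}\le Ck^\kappa$. Hence, for $n\rho^2\ge1$,
$$(n\rho^2)^{-1/(2k)}\le C\min\{1,k^\kappa n^{-1/(2k)}\},$$
and (11) proves the bound.

*Theorem 1 for $p>1$.* Choose an odd $k\sim(\log n)/\Lambda_n$. Then $\log k\sim(\log\log n)/2$. Both $\log(1/\rho_k)$ and $(\log n)/(2k)$ are asymptotic to $\Lambda_n/2$, so (11) proves the bound.

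*Theorem 1 for $p=1$.* Fix $t_0\in(0,B)$, write $\mathcal B(t)=\mathcal B(t;t_0)$, and let $\Psi(t)=\mathcal B(t)^ke^{t^2}$ with $k$ odd. The function $\mathcal B$ is analytic near the closed strip $|\mathrm{Re}\,t|\le b$ and has modulus at most one on it. Its derivative
$$\mathcal B'(t)=\frac{\pi\cos\{\pi t_0/(2b)\}}{4b\cos^2\{\pi(t+t_0)/(4b)\}}$$
is bounded on the closed strip and is at least $c$ on $\Gamma$.

By Cauchy's theorem,
$$\psi(y)=\frac1{2\pi}\int_{\mathbb R}\Psi(x+\mathrm i\eta)e^{-(x+\mathrm i\eta)y}\,d\eta$$
does not depend on $x\in[-b,b]$. It is real, since $\Psi(\bar t)=\overline{\Psi(t)}$. Plancherel's identity for $\Psi$ and $\Psi'$ on the lines $x=\pm b$ gives $\int(1+y^2)e^{\pm2by}\psi^2\le Ck^2$. The Cauchy–Schwarz inequality then gives $\int e^{b|y|}|\psi|\le Ck$. By Fourier inversion, $\int e^{ty}\psi=\Psi(t)$ on $\Gamma$.

Put $\psi_1=c_2\psi/k$, with $c_2$ small enough that $\int e^{b|y|}|\psi_1|\le1/2$ for all $k$. Define
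$$f_0=|\psi_1|+\Big(1-\int|\psi_1|\Big)\frac{I(|y|\le s)}{2s},\qquad\phi=\psi_1/f_0,$$
with $\phi=0$ where $f_0=0$. The first two assumptions of Lemma 4 hold, and $\Phi=c_2\Psi/(kM)$. Thus
$$\Phi'(t)=\frac{c_2e^{t^2}}{kM(t)}\,\mathcal B(t)^{k-1}\big[k\mathcal B'(t)+\mathcal B(t)\{2t-\bar y(t)\}\big].$$
Since $|\bar y|\le C$ on $\Gamma$, the bracket is positive for large $k$. This gives the third assumption.

Also, $\Phi(t_0+\tau)\le(C\tau)^k$ and $|\Phi(0)|=c_2k^{-1}\tan^k\{\pi t_0/(4b)\}$. Choose an odd $k\sim(\log n)/\Lambda_n$ and $\tau=cn^{-1/(2k)}$, with $c$ small. The fourth assumption holds, and $t_0+\tau<B$ for large $n$. Lemma 4 gives
$$-\log\mathcal L_n(r,\mathcal F)\le\frac{\log n}{2k}+k\log\cot\frac{\pi t_0}{4b}+O(\log k).$$
Divide by $\Lambda_n$, let $n\to\infty$, and then let $t_0\uparrow B$. The right side tends to one. ∎

### Proof of Theorem 3

The lower bounds hold because the families in Lemma 4 lie in $\mathcal P^{\rm m}$.

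For the upper bounds, recall that $\gamma\in S$. Any $t$ in the convex hull of $S$ therefore lies between $\gamma$ and some $t^*\in S$. By monotonicity, $G(t)$ and $G(t^*)$ have one common sign for all $u$, and
$$|G(t)|\le\frac{A(t)}{A(t^*)}|G(t^*)|\le C|G(t^*)|.$$
Thus $\|G(t)\|\le Cn^{-1/2}$ on the hull, and the upper bound proofs apply with $S$ replaced by its hull. The sets $S$, $S_\mu$ and $S_r$ are then intervals, so their diameters equal their measures. The smallest point of each confidence set, or zero if the set is empty, is an estimator with the same error bound. ∎

### Proof of Theorem 4

Suppose that $\phi_u(y)=E\{h(z)\mid y,u\}$ is nondecreasing; the other case differs only in sign. Given $u$, let $\tilde y$ be an independent copy of $y$, and put $\Delta=\phi_u(y)-\phi_u(\tilde y)$. Then
$$r_u=\mathrm{cov}\{y,h(z)\mid u\}=\tfrac12E\{(y-\tilde y)\Delta\mid u\},$$
and the integrand is nonnegative. Using (1) and symmetrizing in $(y,\tilde y)$ gives
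$$G(t)=\tfrac12e^{g(u)}E\big[\pi(y,u)\pi(\tilde y,u)e^{\gamma(y+\tilde y)}\{e^{(t-\gamma)y}-e^{(t-\gamma)\tilde y}\}\Delta\mid u\big].$$
Because $|y|\le1$, the mean value theorem yields $G(t)/(t-\gamma)\ge cr_u$ for $t\ne\gamma$, and $|G^{(j)}(t)|\le Cr_u$ for $j\le2$. Hence
$$\|G(t)\|\ge cr|t-\gamma|,\qquad D_\Gamma\le Cr.$$
For $t\in S$, the first inequality gives $r|t-\gamma|\le C\epsilon$. Lemma 2 then gives $|r(t)-r|\le C\epsilon$ and $r|\mu(t)-\mu|\le C\epsilon$. Since $r\le1$, all the assertions follow on the event $Z\le\epsilon$. ∎
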